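\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf E}
\newcommand{\KL}{D_{KL}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Temporal Independence in Variational Inference\\ for Dynamic Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much temporal dependence a variational family must retain in order to estimate a dynamic latent space model with $n$ nodes, $T$ time points and a learned transition variance. Suppose the family factorizes over blocks of $B$ consecutive times, so that $B=1$ is mean field and $B=T$ is structured mean field. For Gaussian and binary networks, we prove that every bounded fixed point of coordinate ascent has squared error at least of order $1/(nB)$, however smooth the truth and however long the series. A matching upper bound shows that this is the exact order for the global optimum until $B$ reaches the optimal smoothing bandwidth. Temporal structure is therefore necessary for optimal point estimation, and omitting it can cost a polynomial factor. For Gaussian networks we also compute the limiting error of mean field: it is that of an estimator that pools $7.56$ networks, even as $T\to\infty$. Finally, when the networks are indexed by a lattice in $\mathbb Z^p$, tempered mean field escapes the $1/n$ barrier if and only if the fractional power is at most the escape probability of simple random walk.
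\end{abstract}

\section{Introduction}

Latent space models \citep{hoff2002} describe a network through a Euclidean position for each node, and their dynamic versions \citep{sarkar2005,sewell2015} let the positions move. The statistical reason to use a dynamic model is that it pools information over time. One network on $n$ nodes determines its edge parameters with squared error of order $1/n$, and a slowly changing sequence of networks should do much better.

Let $x_{it}\in\mathbb R^d$ be the position of node $i$ at time $t$, let $X_t$ be the $n\times d$ matrix of positions, and write $\cX=\{X_t\}_{t=1}^T$. The law of the edge $Y_{ijt}$ depends on $\theta_{ijt}=x_{it}'x_{jt}$. We use the hierarchical prior $\Pi$ of \citet{zhao2024}:
\begin{equation}\label{eq:prior}
\begin{aligned}
x_{i1}&\sim\mathcal N(0,\sigma_0^2I_d),& x_{i(t+1)}\mid x_{it}&\sim\mathcal N(x_{it},\tau^2I_d),\\
\sigma_0^2&\sim\mbox{Inverse-Gamma}(a_0,b_0),&\tau^2&\sim\mbox{Gamma}(c_\tau,d_\tau).
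\end{aligned}
\end{equation}
The transition variance $\tau^2$ sets the amount of pooling and is learned from the data.

Two kinds of variational approximation are in use. The mean-field (MF) family makes all positions independent \citep{liu2022}. The structured mean-field (SMF) family keeps each node's trajectory in one factor \citep{loyal2023,zhao2024,loyal2024}. \citet{zhao2024} proved that if the true positions move by at most $\delta$ per step, SMF adaptively attains the squared error
\begin{equation}\label{eq:eps}
\epsilon_{n,T}^2=(\delta/n)^{2/3}+\log(nT)/(nT),
\end{equation}
which matches their minimax lower bound up to the logarithm (their smoothness parameter is $L\asymp nT\delta$). Thus structure is sufficient. Their evidence that it is needed is numerical: as the trajectories become smoother, the error of MF levels off while that of SMF keeps falling. The usual account of MF does not explain this. MF is known to understate uncertainty (e.g., \citealp{goplerud2025}), but for a Gaussian target it returns the exact posterior mean.

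The closest negative results are of two types. In state space models, restricted variational families can give biased or inconsistent estimates of the static parameters \citep{wang2004,turner2011,frazier2023}. \citet{turner2011} stress that the bias comes from the way the variational gap changes with the parameter, and that idea underlies our results too. These works do not give rates for recovering a smooth signal. Second, \citet{zhang2020} show that MF has a trivial rate for a piecewise constant Gaussian sequence, whereas a Markov family is optimal. Their prior charges exact ties between neighbors, which a product distribution cannot represent. The prior \eqref{eq:prior} has a smooth positive density, so that obstruction is absent. General variational risk bounds \citep{alquier2020,yang2020,zhang2020} are upper bounds and cannot show that a family fails.

Our contributions are the following.
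\begin{enumerate}
\item We prove that structure is necessary. With blocks of length $B$, the point estimate at every bounded fixed point of coordinate ascent variational inference (CAVI) has error $\gtrsim1/(nB)$ (Theorem~\ref{thm:lower}). The bound holds at every well-conditioned truth, and a version of it holds for families that are not defined by blocks (Proposition~\ref{prop:general}).
\item We prove the upper bound $\epsilon_{n,T}^2+1/(nB)$ for the global optimum (Theorem~\ref{thm:upper}). Hence a block family attains the rate of SMF exactly when $B\gtrsim1/(n\epsilon_{n,T}^2)$. For binary networks, both bounds concern the tangent-transform objective that the algorithms optimize.
\item We find the exact limiting error of MF for Gaussian networks. On a general lattice there is a phase transition in the fractional power, located at the escape probability of simple random walk (Theorem~\ref{thm:exact}).
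\end{enumerate}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ for its inner product and $\|\cdot\|$ for the operator norm. Put $\nabla f_t=f_{t+1}-f_t$, and let $\Delta$ be the graph Laplacian of the index set, so that $\ip{f}{\Delta f}=\sum_t|\nabla f_t|^2$. The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on $d$, the hyperparameters in \eqref{eq:prior} and the fixed numbers $\alpha,c_0,C_0,K$ introduced below. Throughout, $T\ge2$ and $n$ exceeds a large constant.

\section{Sharp Rates for Temporally Factorized Families}

\subsection{Modeling Framework}

The networks are undirected. For $i<j$ the edges are independent, and either
\[
Y_{ijt}\sim\mathcal N(\theta^*_{ijt},1)\qquad\mbox{or}\qquad Y_{ijt}\sim\mbox{Bernoulli}\{1/(1+e^{-\theta^*_{ijt}})\},
\]
where $\theta^*_{ijt}=x_{it}^{*\prime}x^*_{jt}$. As in the theory of \citet{zhao2024}, $d$ is known and the intercept is zero. Up to a constant, the log-likelihood is
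\[
\ell(\cX)=\sum_{t}\sum_{i<j}\{Z_{ijt}\theta_{ijt}-h(\theta_{ijt}^2)\}.
\]
Here $Z=Y$ and $h(s)=s/2$ in the Gaussian case, while $Z=Y-1/2$ and $h(s)=\log\{2\cosh(\sqrt s/2)\}$ in the binary case. In both cases $h$ is concave, and $\omega=2h'$ is Lipschitz with $c(1+s)^{-1/2}\le\omega(s)\le1$. With $\psi(\theta)=h(\theta^2)$ we have $\E Z=\psi'(\theta^*)$, $\Var Z=\psi''(\theta^*)$ and $0<\psi''\le1$. We use two conditions on the truth.
\begin{itemize}
\item[(A1)] $|x^*_{it}|\le C_0$ and $X_t^{*\prime}X_t^*\succeq c_0nI_d$ for all $i,t$.
\item[(A2)] $|x^*_{is}-x^*_{it}|\le\delta$ for all $i$ and all neighboring $s,t$, where $0\le\delta\le n^{-1/2}$.
\end{itemize}
For $\delta>n^{-1/2}$ the rate \eqref{eq:eps} is no better than that of a single network.

Given a fractional power $\alpha\in(0,1]$, the variational objective is
\begin{equation}\label{eq:L}
\cL(q)=\alpha\sum_t\sum_{i<j}\{Z_{ijt}\E_q\theta_{ijt}-h(\E_q\theta_{ijt}^2)\}-\KL(q\,\|\,\Pi).
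\end{equation}
For Gaussian edges this is the evidence lower bound. For binary edges it is the tangent-transform bound of \citet{jaakkola2000} with optimized tangent points, or equivalently the P\'olya--gamma bound \citep{durante2019}.

Cut $\{1,\dots,T\}$ into consecutive blocks $I$ of length $B$, the last possibly shorter, and consider
\begin{equation}\label{eq:family}
q(\cX,\tau,\sigma_0)=q(\tau)\,q(\sigma_0)\prod_{i=1}^n\prod_Iq_{iI}(x_{it}:t\in I).
\end{equation}
Let $m_{it}$ and $V_{it}$ be the mean and covariance of $x_{it}$ under $q$, and let $M_t$ have rows $m_{it}'$. We measure the error of the point estimate $\E_q\theta_{ijt}=m_{it}'m_{jt}$:
\[
R(q)=\frac1{n(n-1)T}\sum_t\sum_{i\ne j}(m_{it}'m_{jt}-\theta^*_{ijt})^2.
\]
By Jensen's inequality, a lower bound on $R(q)$ also bounds the $q$-expected squared loss from below.

To write the CAVI equations, put $\kappa=\E_q\tau^{-2}$, $\kappa_0=\E_q\sigma_0^{-2}$, $S=\E_q\sum_t|\nabla X_t|^2$, and
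\[
Q_{it}=m_{it}m_{it}'+V_{it},\qquad \Lambda_{it}=\alpha\sum_{j\ne i}\omega\{\tr(Q_{it}Q_{jt})\}\,Q_{jt}.
\]
Fix any $K>K_0:=(C_0^2+1)\sqrt{2/c_0}$, and note that $K_0>C_0$. We call a distribution \eqref{eq:family} \emph{stationary} if it satisfies the following.
\begin{itemize}
\item[(S1)] Each $q_{iI}$ is Gaussian. Its precision is the restriction, to sequences $f$ vanishing outside $I$, of
\[
\mathcal P_i(f)=\kappa\sum_t|\nabla f_t|^2+\kappa_0|f_1|^2+\sum_tf_t'\Lambda_{it}f_t.
\]
\item[(S2)] $\sum_{i,t}|m_{it}|^2\le K^2nT$, and whenever $|m_{it}|<K$,
\[
\kappa(\Delta m_i)_t+\kappa_0m_{i1}1\{t=1\}=\alpha\sum_{j\ne i}Z_{ijt}m_{jt}-\Lambda_{it}m_{it}.
\]
\item[(S3)] Under $q$, $\sigma_0^2\sim\mbox{Inverse-Gamma}(a_0+nd/2,\ b_0+\E_q|X_1|^2/2)$, and $u=\tau^2$ has density proportional to $u^{c_\tau-1-nd(T-1)/2}\exp\{-S/(2u)-d_\tau u\}$.
\end{itemize}
Every CAVI fixed point with $\sum|m_{it}|^2\le K^2nT$ is stationary. A fixed point that violates this bound is at root mean square distance at least $K-C_0$ from every rotation of the true positions.

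Let $\hat q_B$ denote any maximizer of $\cL$ over \eqref{eq:family} subject to $\max_{i,t}|m_{it}|\le K$. This constraint takes the place of the truncated prior in \citet{zhao2024}. A maximizer exists. Indeed, replacing each $q_{iI}$ by the Gaussian with the same two moments, and the scale factors by (S3), increases $\cL$ unless it changes nothing. The first term of \eqref{eq:L} is bounded above, so on an upper level set the divergence is bounded and the Gaussian parameters lie in a compact set. Differentiating in these parameters shows that $\hat q_B$ is stationary.

\subsection{Lower Bounds at Every Stationary Point}

\begin{theorem}[Necessity of temporal structure]\label{thm:lower}
Suppose (A1) holds and $\alpha\in(0,1]$. With probability at least $1-C/\sqrt n$, for every $B\le cT$ and every stationary $q$ with block length $B$,
\[
R(q)\ge\frac{c}{nB}.
\]
\end{theorem}

The theorem holds at each truth separately, including a static one. In that case the data are $T$ independent copies of one network, and MF still has error of order at least $1/n$. No initialization or number of restarts avoids this. The proof uses the factor $q(\tau)$ only through the inequality $\kappa^2S\le\{nd(T-1)+C\}\kappa+C$. It therefore also covers a fixed inverse-gamma prior on $\tau^2$ and the variational EM estimate $\tau^2=S/\{nd(T-1)\}$.

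The proof bounds one quantity in two ways. By (S2), $\kappa\nabla M_t$ is a running sum of score residuals. If the error is much smaller than $1/(nw)$, the residuals behave like pure noise over windows of length $w$, and this forces $\kappa^2\sum_t|\nabla M_t|^2\gtrsim n^2Tw$. The update of $\tau$, on the other hand, ties $\kappa\sum_t|\nabla M_t|^2$ to the effective number of parameters $\sum\tr(\Lambda_{it}V_{it})$, as in the evidence equations of \citet{mackay1992}. Cutting the chain forces $\kappa V_{it}\preceq BI_d$, which gives $\kappa^2\sum_t|\nabla M_t|^2\lesssim n^2TB$. The two bounds are incompatible when $w\gg B$.

The argument does not really need blocks. For any $q$ with independent nodes, define its \emph{memory} by
\[
b(q)=\frac{ndT\,\max_{i,t}\|V_{it}\|}{\sum_{i,t}\tr\Var_q(\nabla x_{it})}.
\]
If all coordinates have the same variance and lag-one correlation $\varrho$, then $b(q)\asymp1/(1-\varrho)$.

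\begin{proposition}[General variational families]\label{prop:general}
Under the conditions and on the event of Theorem~\ref{thm:lower}, let $q=q(\tau)q(\sigma_0)\prod_iq_i(x_{i\cdot})$ have arbitrary node factors, finite $\cL(q)$, and satisfy (S2) and (S3). Suppose the derivative of $\cL$ along the dilation $X_t\mapsto M_t+s(X_t-M_t)$ vanishes at $s=1$. If $b(q)\le cT$, then
\[
R(q)+\max_{i,t}\|V_{it}\|^2\ge\frac{c}{n\,b(q)}.
\]
\end{proposition}

This covers families closed under translation and dilation, such as banded or low-rank covariances and mixtures. The variance enters squared, so variances of the natural size $1/\{nb(q)\}$ contribute a term of lower order.

\subsection{Matching Upper Bounds}

\begin{theorem}[Risk bound for every block length]\label{thm:upper}
Suppose (A1) and (A2) hold and $\alpha\in(0,1)$. With probability at least $1-e^{-n}$, for every $1\le B\le T$,
\[
R(\hat q_B)\lesssim\epsilon_{n,T}^2+\frac1{nB}.
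\]
\end{theorem}

The standard method \citep{alquier2020,yang2020} bounds the risk by the objective at a candidate distribution. Each cut adds about $(nd/2)\log B$ to the divergence of the candidate, so that method gives $\log(B+1)/(nB)$. We remove the logarithm by showing that the optimizer pays essentially the same amount. To do so, we rejoin its blocks by adding piecewise linear Gaussian noise, which recovers the lost entropy and leaves the means unchanged.

\begin{corollary}[Critical block length]\label{cor:critical}
Under the conditions of Theorem~\ref{thm:upper}, let
\[
B^*=\frac1{n\epsilon_{n,T}^2}\asymp\min\Big\{(n\delta^2)^{-1/3},\ \frac{T}{\log(nT)}\Big\}.
\]
With probability at least $1-C/\sqrt n$, we have $R(\hat q_B)\asymp1/(nB)$ for all $B\le B^*$, and $R(\hat q_B)\lesssim\epsilon_{n,T}^2$ for all $B\ge B^*$.
\end{corollary}

This follows from the two theorems, since $B^*\le T/\log(nT)\le cT$. For example, take Lipschitz trajectories, $\delta=1/T$, with $T=n$. Then SMF has error $O(n^{-4/3})$ and MF has error of exact order $n^{-1}$. A block length that attains \eqref{eq:eps} for every $\delta$ can cut each trajectory only $O\{\log(nT)\}$ times. In this sense the SMF family of \citet{zhao2024} is nearly the smallest adaptive block family.

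\section{Exact Asymptotics for Mean Field}

To see why tempering does not help MF, we let the networks be indexed by a cube of $T$ sites in $\mathbb Z^p$, with $p$ fixed. This describes, for instance, networks observed over space and time. We keep the priors on the scales, fix a site labeled $1$, and give each node the Markov random field prior
\[
\pi(x_{i\cdot}\mid\tau,\sigma_0)\propto\exp\Big\{-\frac1{2\tau^2}\sum_{s\sim t}|x_{is}-x_{it}|^2-\frac{|x_{i1}|^2}{2\sigma_0^2}\Big\}.
\]
The sum is over lattice edges, as are all sums of increments in this setting. For $p=1$ this is \eqref{eq:prior}.

Let $g(z)=\sum_{k\ge0}u_kz^k$, where $u_k$ is the probability that simple random walk on $\mathbb Z^p$ is at its starting point after $k$ steps. The probability that the walk never returns is $\alpha_p=1/g(1)$. It is zero for $p=1,2$ and positive for $p\ge3$, with $\alpha_3\approx0.659$ \citep{spitzer1976}. For $z\in(0,1)$ define
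\[
\Psi_1(z)=(1-z)g(z),\qquad\Psi_2(z)=(1-z)^2\frac{d}{dz}\{zg(z)\},\qquad\Phi(z)=\alpha\Psi_1(z)+\log z.
\]
All three extend continuously to $z=1$ with value $0$.

\begin{theorem}[Limiting error and phase transition]\label{thm:exact}
Consider Gaussian edges and $\alpha\in(0,1]$. Let $n,T\to\infty$ with $\log n=o(T)$ and $\log T=o(n)$. Suppose (A1) and (A2) hold, $n\delta^2\to0$, and $\max_t\|X_t^{*\prime}X_t^*/n-\gamma I_d\|\to0$ for some $\gamma>0$. For the MF solution $\hat q_1$, put $\hat z=2p\kappa/(2p\kappa+\alpha\gamma n)$. Then, in probability,
\begin{equation}\label{eq:limit}
\Phi(\hat z)\to\max_{0<z\le1}\Phi(z),\qquad nR(\hat q_1)-2d\,\Psi_2(\hat z)\to0.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] If $\alpha\le\alpha_p$, then $nR(\hat q_1)\to0$ in probability. If $\alpha>\alpha_p$, then $nR(\hat q_1)$ lies between two positive constants with probability tending to one.
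\item[(b)] If $p=1$, let $z_\alpha$ be the unique root in $(0,1)$ of $(1+z)\sqrt{1-z^2}=\alpha z$. Then, in probability,
\[
nR(\hat q_1)\to\frac{2d}{T_\alpha},\qquad T_\alpha=\frac{\alpha z_\alpha}{1-z_\alpha}.
\]
\end{itemize}
\end{theorem}

To first order, $2d/n$ is the error of a least squares fit to one network, so $T_\alpha$ is the number of networks that MF effectively pools. It does not depend on $T$, $d$, the signal strength or the hyperparameters. Solving the scalar equation gives $T_1\approx7.56$, and $T_{0.95}\approx8.00$ for the power used by \citet{zhao2024}. Under the same conditions with $p=1$ and $\alpha<1$, Theorem~\ref{thm:upper} gives $nR\to0$ for SMF.

The function $\Phi$ is the limiting profile of the objective, and $z=1$ corresponds to unlimited pooling. The term $\alpha\Psi_1$ is the reward for fitting noise, and $\log z$ is the complexity penalty as MF computes it. Near $z=1$ they behave like $\alpha g(z)(1-z)$ and $-(1-z)$. On a line the walk is recurrent and $g(z)\to\infty$, so the reward wins for every $\alpha>0$.

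\section{Discussion}

When the transition variance is learned, the dependence kept by the variational family limits the number of time points that can be pooled. The choice between MF and SMF therefore decides the convergence rate of the point estimate. Theorem~\ref{thm:exact} also shows that the fractional power, which usually affects only constants, can change the order of the error.

The lower bounds concern procedures that learn one $\tau$ from the variational objective under a fixed hyperprior. They do not cover $\tau$ chosen by cross-validation, hyperpriors that depend on $n$ and $T$, or nodewise variances. Theorems~\ref{thm:upper} and~\ref{thm:exact} concern global maximizers, and we do not show that CAVI reaches them. Sparse networks, and the exact rate of MF when $\alpha\le\alpha_p$, are not treated here.

\appendix
\section{Appendix}

Throughout, $W_t$ is the symmetric matrix with zero diagonal and entries $Z_{ijt}-\psi'(\theta^*_{ijt})$. Its entries above the diagonal are independent, centered and uniformly sub-Gaussian, with variances bounded below. Write
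\[
\Theta_t^*=X_t^*X_t^{*\prime},\qquad E_t=M_tM_t'-\Theta_t^*,\qquad\Gamma_{it}=\sum_{j\ne i}m_{jt}m_{jt}',\qquad\rho=\sum_t|\nabla M_t|^2.
\]
Let $\rho_J$ be the part of $\rho$ from pairs of neighbors inside a set $J$. Let $e_t$ be the Frobenius norm of the off-diagonal part of $E_t$, so that $n(n-1)TR(q)=\sum_te_t^2$. The mean and variance of $\theta_{ijt}$ under $q$ are
\[
\mu_{ijt}=m_{it}'m_{jt},\qquad v_{ijt}=m_{jt}'V_{it}m_{jt}+m_{it}'V_{jt}m_{it}+\tr(V_{it}V_{jt}).
\]
We use two elementary facts. A Gaussian block with precision form $\mathcal P$ has $u'V_tu=\sup_f(u'f_t)^2/\mathcal P(f)$, where $f$ ranges over sequences supported on the block. Also, for any interval $J'$ of $l$ times containing $t$,
\begin{equation}\label{eq:sobolev}
|f_t|^2\le\frac2l\sum_{s\in J'}|f_s|^2+2(l-1)\sum_s|\nabla f_s|^2.
\end{equation}
Lemmas~\ref{lem:geometry} and~\ref{lem:scales} are stated and proved in Section~\ref{sec:aux}.

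\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: the noise event.} For each power of two $w$ with $4\le w\le T$, take $\lfloor T/w\rfloor$ disjoint windows of $w$ consecutive times. For a window $J$ starting at $t_0$, let $\phi_t=\sin\{\pi(t-t_0)/(w-1)\}$ on $J$ and $\phi_t=0$ elsewhere. Put
\[
A=\sum_t\phi_tW_t,\qquad a=C_1\sqrt{nw},\qquad \mathcal T_J=\sum_t\phi_t\ip{W_t}{(A-aI)\Theta_t^*}.
\]
Call $J$ \emph{typical} if
\begin{equation}\label{eq:typical}
\|A\|\le a,\qquad\sum_{t\in J}\|W_t\|^2\le C_1nw,\qquad \mathcal T_J\ge c_1n^2w.
\end{equation}
The bound $P(\|W\|>C\sqrt n+u)\le4e^{-cu^2}$ \citep[Corollary 4.4.8]{vershynin2018} applies to each $W_t$ and to $A/\sqrt w$. It gives $\E(\|W_t\|^2/n-C)_+\le Ce^{-cn}$. So for large $C_1$ the first two conditions fail with probability at most $Ce^{-cn}$.

For the third, $\E W_t^2$ is diagonal with entries at least $cn$, and therefore
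\[
\E\mathcal T_J=\sum_t\phi_t^2\tr\{(\E W_t^2)\Theta_t^*\}\gtrsim n^2w.
\]
The map $W\mapsto W\Theta_t^*$ has squared Hilbert--Schmidt norm at most $n|\Theta_t^*|^2\lesssim n^3$. The quadratic part of $\mathcal T_J$ thus has a coefficient matrix of squared Frobenius norm $O(n^3w^2)$. As the variables are independent with bounded fourth moments, its variance is $O(n^3w^2)$. The linear part has variance $O(a^2n^2w)=O(n^3w^2)$. By Chebyshev's inequality, for small $c_1$ a window is atypical with probability $\pi_0\le C/n$.

The $k=\lfloor T/w\rfloor$ windows of one length are independent, so at least half are atypical with probability at most $(2\sqrt{\pi_0})^k$. Different $w$ give different $k\ge1$. Summing over $k$, with probability at least $1-C/\sqrt n$, at least half of the windows of every length are typical. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 2: an accurate fit is rough on a typical window.} We claim that there is a constant $\eta\in(0,1]$ with the following property. If (S2) holds, $J$ is typical, and
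\begin{equation}\label{eq:accurate}
\sum_{t\in J}e_t^2\le\eta n,\qquad\max_{i,\ t\in J}\|V_{it}\|\le\frac{\eta}{\sqrt{nw}},
\end{equation}
then
\begin{equation}\label{eq:rough}
\kappa^2\rho_J\ge c_2n^2w^2.
\end{equation}
By Lemma~\ref{lem:geometry}, for $t\in J$ we have $|m_{it}|\le K_0<K$ and $|E_t|\le2e_t$. So the equation in (S2) holds on $J$. For $t\ne1$ it reads
\begin{equation}\label{eq:mean}
\kappa(\Delta M)_t=\alpha(W_t-G_t)M_t+\Xi_t.
\end{equation}
Here $G_t$ has zero diagonal and entries $\psi'(\mu_{ijt})-\psi'(\theta^*_{ijt})$, so $|G_t|\le e_t$. Since $\psi'(\mu)=\mu\,\omega(\mu^2)$, row $i$ of $\Xi_t$ is, with $t$ suppressed,
\[
\alpha\sum_{j\ne i}\Big[\{\omega(\mu_{ij}^2)-\omega(\mu_{ij}^2+v_{ij})\}\mu_{ij}m_j-\omega(\mu_{ij}^2+v_{ij})V_jm_i\Big].
\]
As $\omega$ is bounded and Lipschitz, $|\Xi_t|\lesssim n^{3/2}\max_i\|V_{it}\|\le\eta n/\sqrt w$.

Take the inner product of \eqref{eq:mean} with $H_t=\phi_t(A-aI)M_t$ and sum over $t$. Note that $|H_t|\lesssim n\sqrt w$ and that $H_t$ vanishes at both ends of $J$. The right side becomes
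\[
\alpha\mathcal T_J+\alpha\sum_t\phi_t\ip{W_t}{(A-aI)E_t}-\alpha\sum_t\phi_t\ip{G_t}{(A-aI)M_tM_t'}+\sum_t\ip{\Xi_t}{H_t}.
\]
The matrix $E_t$ has rank at most $2d$. By \eqref{eq:typical}, \eqref{eq:accurate} and Cauchy--Schwarz, the last three terms are bounded by constant multiples of
\[
a\sum_{t\in J}\|W_t\|e_t\lesssim\sqrt\eta\,n^{3/2}w,\qquad an\sum_{t\in J}e_t\lesssim\sqrt\eta\,n^2w,\qquad\eta n^2w,
\]
respectively. For small $\eta$ the right side is therefore at least $\alpha c_1n^2w/2$. Summation by parts turns the left side into
\[
\kappa\sum_t\phi_{t+1}\ip{\nabla M_t}{(A-aI)\nabla M_t}+\kappa\sum_t(\nabla\phi_t)\ip{\nabla M_t}{(A-aI)M_t}.
\]
The first sum is nonpositive because $A\preceq aI$. Since $|\nabla\phi_t|\lesssim1/w$, the second is at most $C\kappa w^{-1}\cdot n\sqrt w\cdot\sqrt{w\rho_J}=C\kappa n\sqrt{\rho_J}$. This proves \eqref{eq:rough}.

\medskip\noindent\textbf{Step 3: the scale update limits the roughness.} Write $S=\rho+S_0$, where $S_0=\sum_{i,t}\tr\Var_q(\nabla x_{it})$. By (S1) and independence of the blocks, $\E_q\mathcal P_i(x_{i\cdot}-m_{i\cdot})=dT$. Summing over $i$ gives
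\begin{equation}\label{eq:dilation}
\kappa S_0+\kappa_0\sum_i\tr V_{i1}+\sum_{i,t}\tr(\Lambda_{it}V_{it})=ndT.
\end{equation}
Lemma~\ref{lem:scales}(c) gives $\kappa^2S\le ndT\kappa+C$. Subtracting $\kappa$ times \eqref{eq:dilation},
\begin{equation}\label{eq:budget0}
\kappa^2\rho\le C+\kappa_0\sum_i\tr(\kappa V_{i1})+\sum_{i,t}\tr(\Lambda_{it}\,\kappa V_{it}).
\end{equation}
Let $b=\max\{1,\min(B,\kappa/n)\}$. We claim that
\begin{equation}\label{eq:budget}
\kappa^2\rho\le C_2n^2Tb.
\end{equation}
If $\kappa<nB$, this follows from $\kappa^2\rho\le\kappa^2S\le ndT\kappa+C$. Suppose $\kappa\ge nB$. Since $B<T$, a sequence supported on one block vanishes within distance $B$ of every time, so $|f_t|^2\le B\sum_s|\nabla f_s|^2$. Hence
\begin{equation}\label{eq:VB}
\kappa V_{it}\preceq BI_d.
\end{equation}
In particular $V_{it}\preceq I_d$, so $\sum_{i,t}\tr\Lambda_{it}\le n\sum_{j,t}\tr Q_{jt}\lesssim n^2T$ by (S2). Also $\kappa_0\lesssim n$ by Lemma~\ref{lem:scales}(c). Substituting in \eqref{eq:budget0} proves \eqref{eq:budget}.

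\medskip\noindent\textbf{Step 4: the variances are small.} Let $w$ be the smallest power of two with $w\ge C_3b$, where $C_3=\max(4,16C_2/c_2)$. Then $w\le2C_3B\le T$ if the constant in the condition $B\le cT$ is small enough. We show that the first condition in \eqref{eq:accurate} implies the second.

Fix $t\in J$ and let $\nu=\max_i\|V_{it}\|$. By Lemma~\ref{lem:geometry}, the means are bounded and $\Gamma_{it}\succeq c_0nI_d/2$. All the weights $\omega\{\tr(Q_{it}Q_{jt})\}$ are then at least $c/(1+\nu)$, so $\Lambda_{it}\succeq cnI_d/(1+\nu)$. By (S1), $V_{it}\preceq\Lambda_{it}^{-1}$. Thus $\nu\le C(1+\nu)/n$, which gives $\nu\le1$ and $\Lambda_{it}\succeq cnI_d$ throughout $J$.

Now apply \eqref{eq:sobolev} with $J'\subset J$ of length $l=\lfloor\sqrt b\rfloor$. If $l>1$, then $\kappa\ge nb$. In all cases,
\[
\|V_{it}\|\lesssim\frac1{nl}+\frac{l-1}\kappa\lesssim\frac1{n\sqrt b}.
\]
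Since $w\le2C_3b$, this is at most $\eta/\sqrt{nw}$ for large $n$.

\medskip\noindent\textbf{Step 5: conclusion.} Suppose $R(q)\le\eta/(8nw)$. Then at most $T/(8w)\le k/4$ of the $k$ windows of length $w$ have $\sum_Je_t^2>\eta n$. So at least $k/4\ge T/(8w)$ windows are typical and satisfy \eqref{eq:accurate}. Summing \eqref{eq:rough} over them gives $\kappa^2\rho\ge c_2n^2Tw/8\ge2C_2n^2Tb$, contradicting \eqref{eq:budget}. Hence $R(q)>\eta/(8nw)\gtrsim1/(nB)$.\qed

\subsection{Proof of Proposition~\ref{prop:general}}

Dilation by $s$ multiplies all covariances by $s^2$ and adds $ndT\log s$ to the entropy. Setting the derivative of $\cL$ to zero at $s=1$ gives exactly \eqref{eq:dilation}. In particular $\kappa S_0\le ndT$, so $\kappa\|V_{it}\|\le b(q)$. Also $b(q)\ge1/4$, because $S_0\le4ndT\max\|V_{it}\|$.

We may assume $\max\|V_{it}\|^2<c/\{nb(q)\}$ for a small $c$, as otherwise there is nothing to prove. Then $V_{it}\preceq I_d$, and \eqref{eq:budget0} gives \eqref{eq:budget} with $b=4b(q)\ge1$, after enlarging $C_2$ if necessary. Choose $w$ as in Step 4. The second condition in \eqref{eq:accurate} now holds by assumption, and Step 5 gives $R(q)\gtrsim1/\{nb(q)\}$.\qed

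\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\epsilon=\epsilon_{n,T}$ and $\hat q=\hat q_B$. Let $k=\lceil T/B\rceil-1\le T/B$ be the number of cuts in a trajectory, and let $\kappa,\kappa_0$ belong to $\hat q$.

\medskip\noindent\textbf{Step 1: a candidate.} Put $w=\min\{T,(n\delta^2)^{-1/3}\}\ge1$ and $\kappa_*=nw^2$. Let $P_0=\kappa_*\Delta+\mathbf e_1\mathbf e_1'$, whose determinant is $\kappa_*^{T-1}$, and let $P$ be the block-diagonal part of $P_0+nI$. Give each coordinate of each trajectory an independent Gaussian law with precision $P$, centered at its true value $x^*\in\mathbb R^T$. By \eqref{eq:sobolev} with $l=\lfloor w\rfloor$, all variances are $O\{1/(nw)\}$. So the first term of \eqref{eq:L} is at least $\alpha\ell(\cX^*)-CnT/w$.

Twice the divergence of one coordinate from $\mathcal N(0,P_0^{-1})$ equals
\[
x^{*\prime}P_0x^*+\{\tr(P_0P^{-1})-T\}+\log\det(P/\kappa_*)+\log\kappa_*.
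\]
The first term is at most $\kappa_*T\delta^2+C\le T/w+C$. The second is nonpositive, because only the diagonal blocks of $P_0$ contribute to the trace. A block of $P/\kappa_*$ of length $l$ is dominated by $\Delta_l+2w^{-2}I$, where $\Delta_l$ is tridiagonal with entries $(-1,2,-1)$. This matrix has determinant $l+1$ and eigenvalues $4\sin^2\{\pi j/(2l+2)\}\ge4j^2/(l+1)^2$. The log-determinant of the block is thus at most
\[
\log(l+1)+\int_0^\infty\log\Big\{1+\frac{(l+1)^2}{2w^2u^2}\Big\}du\le\log(B+1)+\frac{Cl}w.
\]
There are $k+1$ blocks, and $nT/w\lesssim n^2T\epsilon^2$. With Lemma~\ref{lem:scales}(b) and the optimality of $\hat q$,
\begin{equation}\label{eq:candidate}
\cL(\hat q)-\alpha\ell(\cX^*)\ge-\frac{ndk}2\log B-Cn^2T\epsilon^2-\frac{CnT}B.
\end{equation}

\medskip\noindent\textbf{Step 2: rejoining the blocks.} Let $\zeta=\min\{B,\max(1,nB^2/\kappa)\}$. We construct $\tilde q$, with independent Gaussian nodes and the same means and scale factors as $\hat q$, such that
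\begin{equation}\label{eq:glue}
\cL(\tilde q)\ge\cL(\hat q)+\frac{ndk}2\log\frac B\zeta-\frac{CnT}B.
\end{equation}
If $k=0$ or $\kappa<nB$, take $\tilde q=\hat q$. Otherwise put $s^2=\min\{B/\kappa,1/(nB)\}$, so that $\kappa s^2=B/\zeta$. Draw $\cX$ from $\hat q$ and independent $\xi_{ij}\sim\mathcal N(0,s^2I_d)$, and set
\[
\tilde x_{it}=x_{it}+\sum_{j=1}^k\xi_{ij}\,(1-|t-jB|/B)_+.
\]
The entropy of node $i$ increases by the mutual information between $\xi_{i\cdot}$ and $\tilde x_{i\cdot}$. This is at least the information carried by the values $\tilde x_{i(jB)}=x_{i(jB)}+\xi_{ij}$, which form independent channels. A sequence supported on the block ending at $jB$ vanishes at $jB+1$, so $V_{i(jB)}\preceq I_d/\kappa$ by (S1). The total entropy therefore increases by at least $(ndk/2)\log(1+\kappa s^2)$.

The term $\kappa S$ increases by at most $2ndk\kappa s^2/B\le2ndk$. The term $\kappa_0\E|X_1|^2$ increases by at most $\kappa_0nds^2\lesssim n/B$. By \eqref{eq:VB}, $\tr Q_{it}\lesssim1$, and each $V_{it}$ grows by at most $s^2I_d$. So the first term of \eqref{eq:L} falls by $O(n^2Ts^2)=O(nT/B)$. This proves \eqref{eq:glue}.

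\medskip\noindent\textbf{Step 3: change of measure.} We use the fractional posterior argument of \citet{bhattacharya2019}. Let $\alpha'=(1+\alpha)/2$ and
\[
\mathcal D(\cX)=\sum_t\sum_{i<j}\big[\alpha'\psi(\theta_{ijt})+(1-\alpha')\psi(\theta^*_{ijt})-\psi\{\alpha'\theta_{ijt}+(1-\alpha')\theta^*_{ijt}\}\big].
\]
For each $\cX$, the variable $\exp[\alpha'\{\ell(\cX)-\ell(\cX^*)\}+\mathcal D(\cX)]$ has mean one. With probability at least $1-e^{-n}$, its integral against $\Pi$ is at most $e^n$. On that event, the Donsker--Varadhan inequality and concavity of $h$ give, for every $q$,
\begin{equation}\label{eq:DV}
\cL(q)-\alpha\ell(\cX^*)\le n-\frac\alpha{\alpha'}\E_q\mathcal D-\Big(1-\frac\alpha{\alpha'}\Big)\KL(q\,\|\,\Pi).
\end{equation}
Each summand of $\mathcal D$ increases as $\theta$ moves away from $\theta^*$, and $\psi''$ is bounded below on bounded sets. The summand is therefore at least $c\min\{1,(\theta-\theta^*)^2\}$. Under $\tilde q$, $\theta-\theta^*$ is a quadratic polynomial in Gaussian variables, so its fourth moment is at most $81$ times its squared second moment. The Paley--Zygmund inequality then gives $\E\min\{1,(\theta-\theta^*)^2\}\gtrsim\min\{1,\E(\theta-\theta^*)^2\}$.

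Let $\tilde V$ and $\tilde v$ denote variances under $\tilde q$, and define $\tilde\epsilon$ by
\[
n^2T\tilde\epsilon^2=\frac{nT}B+\KL(\tilde q\,\|\,\Pi)+\sum_t\sum_{i\ne j}\min\{1,(\mu_{ijt}-\theta^*_{ijt})^2+\tilde v_{ijt}\}.
\]
The means are bounded, so $R(\hat q)\lesssim\tilde\epsilon^2$. Put $y=nB\tilde\epsilon^2\ge1$. Combining \eqref{eq:candidate}, \eqref{eq:glue} and \eqref{eq:DV} yields
\begin{equation}\label{eq:self}
y\lesssim nB\epsilon^2+1+\log\zeta.
\end{equation}

\medskip\noindent\textbf{Step 4: the bound $\zeta\lesssim y^2$.} If $n\tilde\epsilon^2\ge1/6$, then $\zeta\le B\le6y$. Suppose $n\tilde\epsilon^2<1/6$. Then $e_t\lesssim\sqrt n$ for at least three quarters of the times, and at those times $\Gamma_{it}\succeq c_0nI_d/2$ by Lemma~\ref{lem:geometry}. Since $\tilde v_{ijt}\ge m_{jt}'\tilde V_{it}m_{jt}$ and $|m_{jt}|\le K$, at those times
\[
\sum_{j\ne i}\min(1,\tilde v_{ijt})\gtrsim n\min(1,\|\tilde V_{it}\|).
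\]
By Markov's inequality, at least $nT/2$ pairs $(i,t)$ satisfy $\|\tilde V_{it}\|\le C_4\tilde\epsilon^2$.

Let $l=\lceil8C_4\kappa\tilde\epsilon^2\rceil$. Select at least $nT/(2l)$ of these pairs so that the selected times of each node are at least $l$ apart. Consider a selected position other than the first of its node, conditionally on the earlier selected ones. Its covariance is at most $C_4\tilde\epsilon^2I_d$ under $\tilde q$, and at least $(l/\kappa)I_d$ under the random walk prior with $\tau^{-2}=\kappa$. The conditional divergence is thus at least $(d/2)(\log8-1)\ge1/2$. By Lemma~\ref{lem:scales}(a), marginalization and the chain rule,
\[
\frac{nT}{2l}-n\le2\KL(\tilde q\,\|\,\Pi)\le2n^2T\tilde\epsilon^2.
\]
As $n\le n^2T\tilde\epsilon^2$, we obtain $l\ge1/(6n\tilde\epsilon^2)>1$. Hence $l\le16C_4\kappa\tilde\epsilon^2$, which gives $\kappa\gtrsim1/(n\tilde\epsilon^4)$ and $nB^2/\kappa\lesssim y^2$.

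In both cases $\zeta\lesssim y^2$. Then \eqref{eq:self} gives $y\lesssim nB\epsilon^2+1+\log y$, and so $y\lesssim nB\epsilon^2+1$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\textbf{Step 1: preliminaries.} Put $U_t=W_tX_t^*/(\gamma n)$. Since $\log T=o(n)$, with probability tending to one the following hold uniformly in $s,t,u,i$:
\begin{equation}\label{eq:noise}
\|W_t\|\lesssim\sqrt n,\quad|X_s^{*\prime}W_tX_u^*|=o(n^{3/2}),\quad\ip{U_s}{U_t}=\frac d\gamma1\{s=t\}+o(1),\quad|U_t'\mathbf e_i|=o(1).
\end{equation}
The entries in the second and fourth statements are Gaussian with variances $O(n^2)$ and $O(1/n)$. For the third, the $U_t$ are independent Gaussian vectors of dimension $nd$, with covariance of norm $O(1/n)$ and $\E|U_t|^2\to d/\gamma$. By the Hanson--Wright inequality, a deviation of size $x\le1$ has probability at most $2e^{-cnx^2}$. We work on the event \eqref{eq:noise}.

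Let $F_t=\frac12\ip{W_t}{E_t}-\frac14e_t^2$. Then
\begin{equation}\label{eq:LF}
\cL(q)-\alpha\ell(\cX^*)=\alpha\sum_tF_t-\frac\alpha2\sum_{i,t}\tr(V_{it}\Gamma_{it})-\frac\alpha2\sum_t\sum_{i<j}\tr(V_{it}V_{jt})-\KL(q\,\|\,\Pi).
\end{equation}
When $|m_{it}|\le K$ we have $|E_t|\le e_t+C\sqrt n$, and $E_t$ has rank at most $2d$. So, for a constant $C_5\ge d$,
\begin{equation}\label{eq:Fcrude}
F_t\le C_5n-e_t^2/8.
\end{equation}

Let $k_t\le2p$ be the degree of site $t$, and let $\mathfrak t$ be the number of spanning trees of the cube. By the matrix-tree theorem, $\det(\kappa\Delta+\kappa_0\mathbf e_1\mathbf e_1')=\kappa_0\kappa^{T-1}\mathfrak t$. In the notation of Lemma~\ref{lem:scales}, a Gaussian MF law therefore has
\begin{equation}\label{eq:KLMF}
\begin{aligned}
2\KL(q_{\cX}\,\|\,\Pi_{\kappa,\kappa_0})={}&\kappa\rho+\sum_{i,t}\{\tr(\kappa k_tV_{it})-\log\det(\kappa k_tV_{it})-d\}\\
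&+\kappa_0\E_q|X_1|^2+nd\log(\kappa/\kappa_0)+2\Omega,
\end{aligned}
\end{equation}
where $\Omega=(nd/2)\log(\prod_tk_t/\mathfrak t)=O(nT)$ does not depend on $q$. Define
\[
\bar\cL(q)=\frac2{ndT}\{\cL(q)-\alpha\ell(\cX^*)+\Omega\}.
\]

For $r>0$ write $z(r)=2pr/(1+2pr)$. The Laplacian of a cube of side $w$ has eigenvalues $\sum_{a=1}^p\{2-2\cos(\pi j_a/w)\}$, $0\le j_a<w$. As $w\to\infty$, their empirical law tends to that of $2p(1-\chi)$, where $\chi$ is the average of $p$ cosines of independent uniform angles. Since $\E\chi^k=u_k$, for $j=1,2$ we get
\begin{equation}\label{eq:spectral}
w^{-p}\tr(I+r\Delta)^{-j}\to\E\Big(\frac{1-z}{1-z\chi}\Big)^j=\Psi_j(z),\qquad z=z(r).
\end{equation}
This also shows that $\Psi_j$ is positive on $(0,1)$ and decreases continuously from $1$ to $0$.

\medskip\noindent\textbf{Step 2: lower bound on the objective.} Fix $r>0$. Let $\kappa=\alpha\gamma nr$, $\mathsf S=(I+r\Delta)^{-1}$, and
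\[
N_t=\sum_s\mathsf S_{ts}U_s,\qquad M_t=X_t^*+N_t,\qquad V_{it}=(\kappa k_t+\alpha\gamma n)^{-1}I_d.
\]
The matrix $\mathsf S$ has nonnegative entries and unit row sums. So \eqref{eq:noise} gives $|N_t|=O(1)$, $|X_t^{*\prime}N_t|=o(\sqrt n)$ and $|m_{it}|\le C_0+o(1)<K$. Expanding $E_t$,
\[
\ip{W_t}{E_t}=2\gamma n\ip{U_t}{N_t}+o(n),\qquad e_t^2\le|E_t|^2=2\gamma n|N_t|^2+o(n).
\]
The true increments have total squared norm at most $pTn\delta^2=o(T)$, so $\rho=\ip N{\Delta N}+o(T)$. Hence
\[
2\alpha\sum_tF_t-\kappa\rho\ge\alpha\gamma n\ip U{\mathsf SU}-o(nT)=\alpha nd\tr\mathsf S-o(nT).
\]
Moreover $\Gamma_{it}=\gamma n\{I_d+o(1)\}$, and all but $o(T)$ sites have $k_t=2p$. The terms involving $V_{it}$ in \eqref{eq:LF} and \eqref{eq:KLMF} thus contribute $\log z(r)+o(1)$ to $\bar\cL$. With the scale factors of Lemma~\ref{lem:scales}(b), the remaining terms other than $\Omega$ are $O(n\log n+\log T)=o(nT)$. By \eqref{eq:spectral}, this candidate has $\bar\cL\ge\Phi\{z(r)\}-o(1)$. Since $r$ is arbitrary,
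\begin{equation}\label{eq:Llower}
\bar\cL(\hat q_1)\ge\max\Phi-o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the variance terms of the optimizer.} From now on all quantities belong to $\hat q_1$, and $r=\kappa/(\alpha\gamma n)$, so that $\hat z=z(r)$. By \eqref{eq:Llower} and \eqref{eq:LF}, $\sum_tF_t\ge-CnT$. Then \eqref{eq:Fcrude} gives $\sum_te_t^2\lesssim nT$. So all but $o(T)$ sites have $e_t\le n^{3/4}$, and at those sites $\Gamma_{it}\succeq\{1-o(1)\}\gamma nI_d$ by Lemma~\ref{lem:geometry}(a). For every positive definite $V$,
\[
\tr\{V(\kappa k_tI_d+\alpha\Gamma_{it})\}-\log\det(\kappa k_tV)-d\ge\log\det\Big(I_d+\frac{\alpha\Gamma_{it}}{2p\kappa}\Big)\ge0.
\]
At those sites the log-determinant on the right is at least $\{1-o(1)\}d\log(1/\hat z)$, because $\log(1+sx)\ge s\log(1+x)$ for $s\in[0,1]$. Also $\kappa_0/\kappa\lesssim n/\kappa\lesssim1/\hat z$. By Lemma~\ref{lem:scales}(a), \eqref{eq:LF} and \eqref{eq:KLMF},
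\begin{equation}\label{eq:Lupper}
\bar\cL(\hat q_1)\le\frac{2\alpha\sum_tF_t-\kappa\rho}{ndT}+\{1-o(1)\}\log\hat z+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: the mean terms of the optimizer.} We use Neumann bracketing. Fix an integer $w$ and tile all but $o(T)$ sites by cubes $J$ of side $w$, with Laplacians $\Delta_J$. In this step, $O(\cdot)$ and $o(\cdot)$ may depend on $w$ but are uniform over cubes. Put
\[
\bar r=\min(r,w),\qquad\mathsf S_J=(I+\bar r\Delta_J)^{-1},\qquad\lambda_j=w^{-p}\tr\mathsf S_J^j\le1,\qquad y_J^2=\frac{\sum_{t\in J}e_t^2}{2ndw^p}.
\]
We claim that every cube satisfies
\begin{equation}\label{eq:cube}
2\alpha\sum_{t\in J}F_t-\kappa\rho_J\le\alpha ndw^p\Big\{\lambda_1-\frac14\big(y_J-\sqrt{\lambda_2}\big)^2+o(1)\Big\}.
\end{equation}
If $\sum_Je_t^2>16C_5nw^p$, then $y_J\ge1$, and by \eqref{eq:Fcrude} the left side is at most $-\alpha ndw^py_J^2/4$. This implies \eqref{eq:cube}.

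Otherwise $e_t=O(\sqrt n)$ on $J$, and $|E_t|^2=e_t^2+o(n)$ by Lemma~\ref{lem:geometry}(b). Let $X$ be the true position matrix at one site of $J$. Then $|X_t^*-X|\le pw\sqrt n\,\delta=o(1)$ on $J$. Lemma 5.4 of \citet{tu2016} states that, for $n\times d$ matrices $M$ and $X$,
\[
\min_{O'O=I}|MO-X|^2\le\frac{|MM'-XX'|^2}{2(\sqrt2-1)\lambda_{\min}(X'X)}.
\]
With the minimizing $O_t$ we can therefore write $M_tO_t=X+D_t$, where $|D_t|=O(1)$ and $X'D_t$ is symmetric. Split $D_t=H_t+N_t$, with $H_t$ the projection onto the column space of $X$. Then $E_t=XD_t'+D_tX'$, up to a matrix of rank at most $3d$ and Frobenius norm $o(\sqrt n)$. The symmetry of $X'D_t$ and \eqref{eq:noise} give
\begin{equation}\label{eq:linear}
e_t^2=2\gamma n\{|N_t|^2+2|H_t|^2+o(1)\},\qquad\ip{W_t}{E_t}=2\gamma n\{\ip{U_t}{N_t}+o(1)\}.
\end{equation}
In the second formula we used $|\ip{W_tX}{H_t}|=O(n^{-1/2})|X'W_tX|=o(n)$.

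The rotations cannot reduce the roughness. For neighbors $s,t\in J$, let $x=|M_s-M_t|$. Then $|X(O_s-O_t)'|\le x+O(1)$, so $\|O_s-O_t\|=O\{(1+x)/\sqrt n\}$. Projecting off the column space of $X$ gives $|N_sO_s'-N_tO_t'|\le x$. Thus $|N_s-N_t|\le x+O\{(1+x)/\sqrt n\}$. Since $|N_s-N_t|=O(1)$, it follows that $|N_s-N_t|^2\le x^2+o(1)$.

Let $U,N,H$ denote the arrays over $J$. Using $\kappa\ge\alpha\gamma n\bar r$ and completing the square,
\begin{align*}
2\alpha\sum_{t\in J}F_t-\kappa\rho_J&\le\alpha\gamma n\{2\ip UN-\ip N{(I+\bar r\Delta_J)N}-2|H|^2+o(1)\}\\
&\le\alpha\gamma n\{\ip U{\mathsf S_JU}-|N-\mathsf S_JU|^2-2|H|^2+o(1)\}.
\end{align*}
By \eqref{eq:noise} and \eqref{eq:linear}, the quantities $\ip U{\mathsf S_JU}$, $|\mathsf S_JU|^2$ and $|N|^2+2|H|^2$ equal $dw^p/\gamma$ times $\lambda_1$, $\lambda_2$ and $y_J^2$, respectively, up to $o(1)$ and uniformly in $\bar r$. The triangle inequality for the vectors $(N,\sqrt2H)$ and $(\mathsf S_JU,0)$ now gives \eqref{eq:cube}.

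\medskip\noindent\textbf{Step 5: conclusion.} Treat the untiled sites as one more group, with their number in place of $w^p$. By \eqref{eq:Fcrude}, this group satisfies \eqref{eq:cube} up to an error $o(nT)$. Let $y^2=\sum_te_t^2/(2ndT)=(n-1)R(\hat q_1)/(2d)$, which is bounded by Step 3. It is the size-weighted average of the $y_J^2$, so the weighted average of $(y_J-\sqrt{\lambda_2})^2$ is at least $(y-\sqrt{\lambda_2})^2$. Summing \eqref{eq:cube} and using \eqref{eq:Llower} and \eqref{eq:Lupper},
\[
\max\Phi\le\alpha\lambda_1+\{1-o(1)\}\log\hat z-\frac\alpha4\big(y-\sqrt{\lambda_2}\big)^2+o(1).
\]
In particular $\log\hat z$ is bounded, so the factor $1-o(1)$ may be dropped. As functions of $r$, the $\lambda_j$ are nonnegative and nonincreasing. By \eqref{eq:spectral} they converge pointwise, as $w\to\infty$, to the continuous functions $\Psi_j\{z(r)\}$, which vanish at infinity. The convergence is therefore uniform. Letting $w\to\infty$ after $n,T\to\infty$, we obtain
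\[
\{\max\Phi-\Phi(\hat z)\}+\frac\alpha4\big\{y-\sqrt{\Psi_2(\hat z)}\big\}^2\to0.
\]
Both terms are nonnegative, which proves \eqref{eq:limit}.

If $\alpha g(1)\le1$, then $\Phi(z)<(1-z)\{\alpha g(z)-1\}\le0$ on $(0,1)$. So $\hat z\to1$ and $\Psi_2(\hat z)\to0$. If $\alpha g(1)>1$, then $\Phi(z)/(1-z)\to\alpha g(1)-1\in(0,\infty]$ as $z\to1$. So $\max\Phi>\Phi(1)$, $\hat z$ stays away from $1$, and $\Psi_2(\hat z)$ stays away from $0$. This proves (a).

For $p=1$ we have $g(z)=(1-z^2)^{-1/2}$, and hence
\[
\Phi'(z)=\frac1z-\frac\alpha{(1+z)\sqrt{1-z^2}},\qquad\Psi_2(z)=\frac{1-z}{(1+z)\sqrt{1-z^2}}.
\]
The function $(1+1/z)\sqrt{1-z^2}$ decreases strictly from $\infty$ to $0$, so $z_\alpha$ is the unique maximizer of $\Phi$. Finally $\Psi_2(z_\alpha)=(1-z_\alpha)/(\alpha z_\alpha)$, which proves (b).\qed

\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Consequences of a small off-diagonal error]\label{lem:geometry}
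Let $X$ satisfy (A1) and let $M$ be any $n\times d$ matrix. Put $E=MM'-XX'$ and $\Gamma_i=\sum_{j\ne i}m_jm_j'$, and let $e$ be the Frobenius norm of the off-diagonal part of $E$.
\begin{itemize}
\item[(a)] $\lambda_{\min}(\Gamma_i)\ge\lambda_{\min}(X'X)-2C_0^2-e$.
\item[(b)] If $e\le s\sqrt n$ and $n$ is large in terms of $s$, then $\Gamma_i\succeq c_0nI_d/2$, $|m_i|\le(C_0^2+s)\sqrt{2/c_0}$ and $|E|^2\le(1+C_s/n)e^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Delete row $i$ from $M$ and $X$. This lowers $\lambda_{\min}(X'X)$ by at most $C_0^2$. The matrix $M_{-i}M_{-i}'-X_{-i}X_{-i}'$ has diagonal entries at least $-C_0^2$ and off-diagonal part of operator norm at most $e$. Weyl's inequality for the $d$th largest eigenvalue gives (a), and hence the first claim of (b). The second claim follows from
\[
\sqrt{c_0n/2}\,|m_i|\le|M_{-i}m_i|\le|X_{-i}x_i|+e\le(C_0^2+s)\sqrt n.
\]
Let $P$ and $\hat P$ be the projections onto the column spaces of $X$ and $M$. By (A1) and the bounds just proved, $|P\mathbf e_i|$ and $|\hat P\mathbf e_i|$ are at most $C_s/\sqrt n$. Since $(I-P)E(I-\hat P)=0$, we have $E=PE+(I-P)E\hat P$. Therefore $|E_{ii}|\le C_sn^{-1/2}\{|E\mathbf e_i|+|E(I-P)\mathbf e_i|\}$. Squaring and summing gives $|E|^2-e^2\le4C_s^2|E|^2/n$, which implies the last claim.
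\end{proof}

Let $\Pi_{\kappa,\kappa_0}$ be the prior of $\cX$ given $\tau^{-2}=\kappa$ and $\sigma_0^{-2}=\kappa_0$, on the line or on a lattice. Part (b) of the next lemma follows the construction of \citet{zhao2024}.

\begin{lemma}[The scale factors]\label{lem:scales}
Let $q=q_{\cX}\,q(\tau)q(\sigma_0)$.
\begin{itemize}
\item[(a)] $\KL(q\,\|\,\Pi)\ge\KL(q_{\cX}\,\|\,\Pi_{\kappa,\kappa_0})$, where $\kappa=\E_q\tau^{-2}$ and $\kappa_0=\E_q\sigma_0^{-2}$.
\item[(b)] For any $q_{\cX}$ and $\kappa_*\in[1,nT^2]$, the scale factors can be chosen so that $\KL(q\,\|\,\Pi)\le\KL(q_{\cX}\,\|\,\Pi_{\kappa_*,1})+C(n+\log T)$.
\item[(c)] Under (S3), $\kappa_0\lesssim n$ and $\kappa^2S\le\{nd(T-1)+2\}\kappa+2d_\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
By the chain rule, $\KL(q\,\|\,\Pi)$ is the sum of the divergences of the two scale factors from their priors and the $q$-average of $\KL(q_{\cX}\,\|\,\Pi_{\tau^{-2},\sigma_0^{-2}})$. The last divergence depends on the scales through
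\begin{equation}\label{eq:scales}
\frac12\Big\{nd(T-1)\log\tau^2+\frac S{\tau^2}+nd\log\sigma_0^2+\frac{\E_q|X_1|^2}{\sigma_0^2}\Big\}.
\end{equation}
This is convex in $(\tau^{-2},\sigma_0^{-2})$, so Jensen's inequality gives (a).

For (b), condition the priors on $1\le\kappa_*\tau^2\le1+1/(nT)$ and $1\le\sigma_0^2\le2$. On this set, \eqref{eq:scales} exceeds its value at $(\tau^{-2},\sigma_0^{-2})=(\kappa_*,1)$ by at most $Cn$. The set has prior probability at least $(nT)^{-C}$.

For (c), $\kappa_0\le(a_0+nd/2)/b_0$. The derivative of the density of $u=\tau^2$ integrates to zero, which gives $S\,\E_qu^{-2}=\{nd(T-1)+2-2c_\tau\}\kappa+2d_\tau$. The claim follows from $\kappa^2\le\E_qu^{-2}$.
\end{proof}

\end{document}
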